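\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eb}{\overline{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\begin{document}
\title[Non-Exchangeability with Exchangeable Margins]{Maximal Non-Exchangeability of Copulas with Equal Exchangeable Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how much a $d$-copula can change under a permutation of its arguments if all of its $k$-dimensional margins coincide and are exchangeable. For $k=1$ this is no restriction, and the answer is the bound $\frac{d-1}{d+1}$ of Harder and Stadtm\"uller. For $2\le k=o(\sqrt d)$ we show that the answer is $1-(2+o(1))k/\sqrt d$ as $d\to\infty$, provided that $k$ is even or tends to infinity. For fixed odd $k\ge3$ the distance from $1$ is determined asymptotically up to the factor $\cos\frac{\pi}{2k}$. If $k<d$ and $k/\sqrt d\to\infty$, the maximal change tends to zero, and we give its exact exponential rate.
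\end{abstract}
\maketitle

\section{Introduction}
Many copula models in common use, among them all Archimedean ones, are exchangeable: the value $C(\bm u)$ is unchanged when $\bm u$ is replaced by $\bm u_\sigma:=(u_{\sigma(1)},\dots,u_{\sigma(d)})$ for a permutation $\sigma\in S_d$. Tests of this property were given by \citet{GNQ} for $d=2$ and by \citet{HS17} for general $d$. In high dimension it is tempting to inspect only pairs or triples of components. Suppose that such an inspection finds no asymmetry at all, even with unlimited data. How non-exchangeable can the copula still be?

\begin{definition}
Let $1\le k\le d$. A random vector $(X_1,\dots,X_d)$ is \emph{$k$-exchangeable} if $(X_{i_1},\dots,X_{i_k})$ has the same law for all ordered $k$-tuples of distinct indices. We use the same word for copulas and for finite measures.
\end{definition}

Thus a copula is $k$-exchangeable if and only if its $k$-dimensional margins all equal one exchangeable copula.

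\begin{definition}
For $d\ge2$ and $1\le k\le d$ let
\[
\Delta(d,k):=\sup\bigl\{|C(\bm u)-C(\bm u_\sigma)|:\ C\text{ a $k$-exchangeable $d$-copula},\ \bm u\in[0,1]^d,\ \sigma\in S_d\bigr\}.
\]
\end{definition}

This quantity is nonincreasing in $k$, and $\Delta(d,d)=0$. Every copula is $1$-exchangeable. \citet{KM} and \citet{Nelsen} proved $\Delta(2,1)=\frac13$, and \citet{HS14} proved
\begin{equation}\label{HS}
\Delta(d,1)=\frac{d-1}{d+1}=1-\frac2{d+1}.
\end{equation}

We know of no study of $\Delta(d,k)$ for $1<k<d$, but two lines of work are close. The first replaces exchangeability by independence. Following \citet{NU}, \citet{KST} showed that the largest uniform distance from the product copula is $2^{-d}$ if all $(d-1)$-dimensional margins are product copulas.

The second compares orthant probabilities of \emph{two unrelated} laws with the same $k$-dimensional margins. This is the approximate inclusion--exclusion problem of \citet{LN}. It is dual to the polynomial approximation of the Boolean function AND, see \citet{BIVW}. There the largest difference is $1-\Theta(k^2/d)$ for $k=o(\sqrt d)$, and it is $\exp(-\Theta(k^2/d))$ for $\sqrt d\ll k<d$, see also \citet{KLS}, \citet{BCWZ} and \citet{BMTW}.

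These results bound $\Delta(d,k)$ from above. Together with \eqref{HS} they suggest that $1-\Delta(d,k)$ has order $1/d$ for every fixed $k$. We show that this fails for every $k\ge2$. Our aim is to find the true order and the constant in front of it.

\section{Main Result}
Put $\kappa_k:=1$ for even $k$ and $\kappa_k:=\cos\frac{\pi}{2k}$ for odd $k$.

\begin{theorem}\label{main}
Let $d\to\infty$, and let $k=k(d)\ge2$ satisfy $k/\sqrt d\to0$. Then
\begin{equation}\label{mainEq}
\bigl(2\kappa_k-o(1)\bigr)\frac{k}{\sqrt d}\ \le\ 1-\Delta(d,k)\ \le\ \bigl(2+o(1)\bigr)\frac{k}{\sqrt d}.
\end{equation}
In particular, if $k$ is even or $k\to\infty$, then
\[
\Delta(d,k)=1-\bigl(2+o(1)\bigr)\frac{k}{\sqrt d}.
\]
The bounds remain true if the supremum defining $\Delta(d,k)$ is restricted to absolutely continuous copulas, the order reversing permutation and points $(a,\dots,a,1,\dots,1)$ with $\lfloor d/2\rfloor$ entries $a$.
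\end{theorem}

\noindent\textbf{Remarks:}

\noindent i) For pairs we get $\Delta(d,2)=1-(4+o(1))/\sqrt d$. So pairwise exchangeability moves the distance from $1$ in \eqref{HS} from order $1/d$ to order $1/\sqrt d$. Example \ref{pairEx} gives a simple copula with the constant $4$.

\smallskip
\noindent ii) For fixed odd $k\ge3$ we do not determine the constant. The two sides of \eqref{mainEq} differ by the factor $\kappa_3\approx0.87$, $\kappa_5\approx0.95$, and so on.

\smallskip
\noindent iii) The range of $k$ in Theorem \ref{main} is exactly the range in which $\Delta(d,k)\to1$. Larger $k$ are treated in Section \ref{SecAdd}, where $\Delta(d,k)$ is found up to a factor polynomial in $1+k^2/d$.

\medskip
\citet{HS14} observed that \eqref{HS} limits how different two margins of one copula can be. The corresponding consequence of Theorem \ref{main} is sharp down to margins of half the dimension.

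\begin{corollary}
Let $k$ be as in Theorem \ref{main} and $\lfloor d/2\rfloor\le m<d$. Let $\Delta_m(d,k)$ be the supremum of the uniform distance between two $m$-dimensional margins, taken along ordered $m$-tuples, of a $k$-exchangeable $d$-copula. Then \eqref{mainEq} holds with $\Delta_m(d,k)$ in place of $\Delta(d,k)$.
\end{corollary}
\begin{proof}
Padding a point of $[0,1]^m$ with ones in two ways gives two points that differ by a permutation. Hence $\Delta_m(d,k)\le\Delta(d,k)$. Conversely, let $\bm u$ and $\sigma$ be as in the last sentence of Theorem \ref{main}. Then $C(\bm u)$ and $C(\bm u_\sigma)$ are the values at $(u_1,\dots,u_m)$ of the margins along $(1,\dots,m)$ and $(d,\dots,d-m+1)$.
\end{proof}

\section{Proof of the main result}
We first bound $\Delta(d,k)$ from above. Fix $\bm u\in[0,1]^d$ and $\bm v=\bm u_\sigma$, and put
\[
a_j(x):=\one\{x\le v_j\}-\one\{x\le u_j\},\qquad s_j:=\operatorname{sign}(v_j-u_j).
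\]
Then $a_j$ takes only the values $0$ and $s_j$. Since $\bm v$ is a rearrangement of $\bm u$, we have $\sum_j a_j(x)=0$ for every $x$. For a random vector $\bm U$ in $[0,1]^d$ let
\[
Z:=\sum_{j=1}^d a_j(U_j),\qquad R:=\sum_{j=1}^d|a_j(U_j)|,
\]
so that $|Z|\le R\le d$. We shall construct a nonnegative polynomial of degree $k$ in $Z$ and $R$ whose mean is essentially at most $1$, but which exceeds $1$ on most of the event $\{\bm U\le\bm v\}\setminus\{\bm U\le\bm u\}$.

Its mean is controlled by the next lemma, which uses random transpositions in the manner of \citet{Stein}. For a function $f$ on $\{0,\dots,d\}$ write
\[
f^*(r):=\max\{|f(r')-f(r)|:\ r'\in\{0,\dots,d\},\ |r'-r|\le2\}.
\]

\begin{lemma}\label{swap}
Let $\bm U$ be exchangeable, and let $g$ and $h\ge0$ be functions on $\{0,\dots,d\}$. Then
\begin{align}
\E\bigl[Z^2/(R+1)\bigr]&\le4,\label{sw1}\\
\E[Zg(R)]&\le\E[Rg^*(R)],\label{sw2}\\
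\E\bigl[\bigl(Z^2-R(1-R/d)\bigr)h(R)\bigr]&\le\E\bigl[(Z^2+4R)h(R)/d+R(|Z|+4)h^*(R)\bigr].\label{sw3}
\end{align}
\end{lemma}
\begin{proof}
Let $c_j:=|a_j(U_j)|$ and $\bar c_j:=\frac1d\sum_i|a_j(U_i)|$. Let $\bm U^{ij}$ be $\bm U$ with components $i$ and $j$ interchanged. For bounded $\varphi=\varphi(\bm U)$ put
\[
\nabla_j\varphi:=\frac1d\sum_{i=1}^d\bigl(\varphi(\bm U)-\varphi(\bm U^{ij})\bigr).
\]
Exchangeability gives $\E[|a_j(U_i)|\varphi(\bm U)]=\E[c_j\varphi(\bm U^{ij})]$, and therefore
\begin{equation}\label{parts1}
\E[(c_j-\bar c_j)\varphi]=\E[c_j\nabla_j\varphi].
\end{equation}
As $\sum_js_j\bar c_j=0$ and $\sum_js_jc_j=Z$, it follows that
\begin{equation}\label{parts2}
\E[Z\varphi]=\E\sum_js_jc_j\nabla_j\varphi .
\end{equation}
Denote by $Z',R'$ the values after an interchange. Then $|Z-Z'|\le2$ and $|R-R'|\le2$, while the $\bar c_j$ do not change. Since $\sum_jc_j=R$, the choice $\varphi=g(R)$ in \eqref{parts2} gives \eqref{sw2}. An interchange alters $\varphi=Z/(R+1)$ by at most $4/(R+1)$, which gives \eqref{sw1}.

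For \eqref{sw3} note that
\[
\nabla_jZ=\frac1d\sum_i\bigl(a_j(U_j)+a_i(U_i)-a_j(U_i)-a_i(U_j)\bigr)=s_jc_j+\frac Zd-s_j\bar c_j .
\]
We apply \eqref{parts2} to $\varphi=Zh(R)$, writing $Zh(R)-Z'h(R')=(Z-Z')h(R)+Z'(h(R)-h(R'))$. This yields
\begin{equation}\label{half}
\E[Z^2h(R)]\le\E\Bigl[\Bigl(R+\frac{Z^2}d-\sum_jc_j\bar c_j\Bigr)h(R)+R(|Z|+2)h^*(R)\Bigr].
\end{equation}
Moreover,
\[
\frac{R^2}d-\sum_jc_j\bar c_j\le\sum_j(c_j-\bar c_j)\Bigl(\frac{2R}d-\bar c_j\Bigr),
\]
because the difference of the two sides is $\sum_j(\bar c_j-R/d)^2$. An interchange alters $(2R/d-\bar c_j)h(R)$ by at most $4h(R)/d+2h^*(R)$. So \eqref{parts1} gives
\[
\E\Bigl[\Bigl(\frac{R^2}d-\sum_jc_j\bar c_j\Bigr)h(R)\Bigr]\le\E\bigl[4Rh(R)/d+2Rh^*(R)\bigr].
\]
Together with \eqref{half} this is \eqref{sw3}.
\end{proof}

Now fix $\eta\in(0,1)$, let $k\ge2$, and put
\[
L:=(1+\eta)d,\qquad N:=L/\kappa_k^2,\qquad t:=k/\sqrt N,\qquad m:=\lfloor k/2\rfloor .
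\]
We assume $t\le\frac12$. Since $N\le\frac83d$, we have $1/d\le t^2$. Until the end of Lemma \ref{upper}, the constants implied by $\lesssim$, $\asymp$ and $O$ depend only on $\eta$.

For $r\in[0,N]$ define $\theta\in[0,\pi]$ by $r=N\sin^2(\theta/2)$. Then
\begin{equation}\label{theta}
r\Bigl(1-\frac rN\Bigr)=\frac N4\sin^2\theta,\qquad t\sqrt r\le\frac{k\theta}2\le\frac\pi2t\sqrt r,\qquad k\frac{d\theta}{dr}=\frac t{\sqrt{r(1-r/N)}}.
\end{equation}
We set $y(r):=\min\{1,t^2r\}$ and, filling in removable singularities,
\[
F(r):=\sin^2\frac{k\theta}2,\quad g(r):=\frac{\sin k\theta}{\sqrt{r(1-r/N)}},\quad h(r):=\frac{F(r)}{r(1-r/L)},\quad q(r):=\frac1m\sum_{l=1}^m\sin^2l\theta .
\]

\begin{lemma}\label{poly}
The functions $F,g,h,q$ are polynomials in $r$ of degree at most $k$, $k-1$, $k-2$, $k$, respectively, and $r(1-r/N)$ divides $q$. For $r\in\{0,\dots,d\}$,
\[
0\le(r+1)h(r)\lesssim1,\qquad rg^*(r)\lesssim ty(r),\qquad r^{3/2}h^*(r)\lesssim ty(r),\qquad q(r)\asymp y(r).
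\]
\end{lemma}
\begin{proof}
The functions $\cos l\theta$ and $\sin l\theta/\sin\theta$ are polynomials of degree $l$ and $l-1$ in $\cos\theta=1-2r/N$. This settles the algebraic claims for $F$, $g$ and $q$. At $r=L$ we have $\theta=\pi$ for even $k$ and $\theta=\pi-\pi/k$ for odd $k$. In both cases $F(L)=F(0)=0$, which settles the claim for $h$.

Let $H(r):=F(r)/r$. On $[0,N]$ we have $|g|\le2t$ and $0\le H\le\min\{t^2,1/r\}$, because $|\sin kx|\le k|\sin x|$. On $[0,d]$ both $1-r/L$ and $1-r/N$ are at least $\eta/2$. This gives the first estimate.

By Markov's inequality \citep[Section 5.1]{BE}, a polynomial $P$ of degree at most $k$ satisfies $\max|P'|\le2t^2\max|P|$ on $[0,N]$. Hence $|g'|\le4t^3$ and $|H'|\le2t^4$. Direct differentiation, using \eqref{theta} and $F\le\sqrt F\le t\sqrt r$, gives $|g'|\lesssim t/r$ and $|H'|\lesssim tr^{-3/2}$ on $(0,d]$. There we also have $|h'|\lesssim|H'|+H/d$ and $1/d\le t\min\{t,r^{-1/2}\}$. Thus
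\[
|g'(r)|\lesssim t\min\{t^2,1/r\},\qquad|h'(r)|\lesssim t\min\{t^2,1/r\}^{3/2}\qquad(0<r\le d).
\]
The right hand sides change by a bounded factor when $r$ moves by at most $2$. The estimates for $g^*$ and $h^*$ follow.

The bound $q\lesssim y$ is immediate from \eqref{theta}. For the converse put $\vartheta:=\min\{\theta,\pi-\theta\}$, so that $\sin^2l\theta=\sin^2l\vartheta$. For $r\le d$ the angle $\theta$ stays away from $\pi$, so $\vartheta\asymp\theta$. If $m\vartheta\ge\pi$, then
\[
q=\frac12-\frac1{2m}\sum_{l=1}^m\cos2l\vartheta\ge\frac12-\frac1{2m\sin\vartheta}\ge\frac14 .
\]
Otherwise $l\vartheta\le\pi/2$ for all $l\le\max\{1,\lfloor m/2\rfloor\}$. These terms alone give $q\gtrsim m^2\vartheta^2\gtrsim t^2r$.
\end{proof}

\begin{lemma}\label{upper}
If $k\ge2$ and $t\le\frac12$, then $1-\Delta(d,k)\ge2t-O(t^{3/2})$.
\end{lemma}
\begin{proof}
Let $\bm U$ have the $k$-exchangeable copula $C$ as its distribution function, and put
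\[
\varepsilon:=1-\bigl(C(\bm v)-C(\bm u)\bigr).
\]
The roles of $\bm u$ and $\bm v$ are symmetric, so it suffices to show $\varepsilon\ge2t-O(t^{3/2})$. We may assume $\varepsilon\le2t$. The event $A:=\{\bm U\le\bm v\}\setminus\{\bm U\le\bm u\}$ has probability at least $1-\varepsilon$, and on $A$ we have $Z=R\ge1$.

Let $\Eb$ denote expectation after the components of $\bm U$ have been permuted uniformly at random. The permuted vector is exchangeable and has the same $k$-dimensional margins as $\bm U$. A polynomial in $(Z,R)$ of total degree at most $k$ is a sum of functions of at most $k$ components each. Therefore $\E$ and $\Eb$ agree on such polynomials.

\emph{Step 1: $R$ is usually much smaller than $t^{-2}$.} The polynomial
\[
\Psi:=\frac{Z^2q(R)}{R(1-R/N)}
\]
is nonnegative and has degree at most $k$. By \eqref{sw1}, $\E\Psi=\Eb\Psi\lesssim1$. On $A$ we have $\Psi\ge Rq(R)\gtrsim y(R)^2/t^2$. Hence
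\begin{equation}\label{small1}
\E[y(R)^2\one_A]\lesssim t^2 .
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{small2}
\Eb\,y(R)\lesssim\Eb\,q(R)=\E\,q(R)\lesssim\E\,y(R)\le\varepsilon+\E[y(R)\one_A]\lesssim t .
\end{equation}

\emph{Step 2: the mean of the main polynomial.} Let
\[
\Phi:=1-F(R)+Zg(R)+Z^2h(R).
\]
It has degree at most $k$. Since $F(R)\ge R(1-R/d)h(R)$, Lemmas \ref{swap} and \ref{poly} give
\[
\E\Phi-1=\Eb\Phi-1\le O(t)\,\Eb\Bigl[y(R)\Bigl(1+\frac{|Z|}{\sqrt{R+1}}\Bigr)\Bigr]+O\Bigl(\frac1d\Bigr)=O(t^{3/2}).
\]
The last step uses the Cauchy--Schwarz inequality, $y^2\le y$, \eqref{sw1} and \eqref{small2}.

\emph{Step 3: its values.} If $R=0$, then $\Phi=1$. If $R\ge1$, let $\theta$ be the angle belonging to $r=R$ and put $w:=Z/\sqrt{R(1-R/N)}$. As $L\le N$,
\[
\Phi\ge\Bigl(\cos\frac{k\theta}2+w\sin\frac{k\theta}2\Bigr)^2\ge0 .
\]
On $A\cap\{y(R)\le\frac14\}$ we have $w\ge1$ and, by \eqref{theta}, $2t\le k\theta\le\pi/2$. So $\Phi\ge1+\sin2t$ on this event. By \eqref{small1} its probability is at least $1-\varepsilon-O(t^2)$. We conclude that
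\[
(1+\sin2t)\bigl(1-\varepsilon-O(t^2)\bigr)\le\E\Phi\le1+O(t^{3/2}),
\]
which gives $\varepsilon\ge2t-O(t^{3/2})$.
\end{proof}

We turn to the construction of nearly extremal copulas. By the distributional transform, see \citet{Ru}, it is enough to construct discrete vectors.

\begin{lemma}\label{transform}
Let $\bm X$ be $k$-exchangeable with finitely many values and common marginal distribution function $F_1$. There is an absolutely continuous $k$-exchangeable copula $C$ with $C(F_1(x_1),\dots,F_1(x_d))=\Prob(\bm X\le\bm x)$ for all $\bm x$.
\end{lemma}
\begin{proof}
Let $V_1,\dots,V_d$ be uniform on $[0,1]$, independent of each other and of $\bm X$. Put $U_j:=(1-V_j)F_1(X_j-)+V_jF_1(X_j)$. Then $\bm U$ is $k$-exchangeable, has a density and has uniform components. Almost surely, $U_j\le F_1(x_j)$ if and only if $X_j\le x_j$.
\end{proof}

The square in Step 3 indicates where the mass outside $A$ should sit, namely where $\cot(k\theta/2)=-w$. The weights come from the following relative of the interpolation formula of \citet{Riesz}. For $\omega\in\R$ choose $\phi\in(0,\pi)$ with $\cot\phi=\omega$, and define
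\[
\nu_\omega:=\sum_{l=0}^{k-1}\frac{\delta_{\theta_l}}{k^2\sin^2(\theta_l/2)},\qquad\theta_l:=\frac{2(\phi+\pi l)}k .
\]

\begin{lemma}\label{quad}
The measure $\nu_\omega$ has mass $1+\omega^2$, and its atoms satisfy $k|\sin\theta_l|\ge2|\omega|/(1+\omega^2)$. For every trigonometric polynomial $T$ of degree at most $k$,
\begin{equation}\label{quadEq}
\int T\,d\nu_\omega=\int T\,d\nu_0+\omega^2T(0)+\frac{2\omega}kT'(0).
\end{equation}
\end{lemma}
\begin{proof}
The classical identity $\sum_l\cot\frac{\phi+\pi l}k=k\cot\phi$ gives $\int\sin\theta\,d\nu_\omega=2\omega/k$. Its derivative in $\phi$ gives the mass. Further, $k|\sin\theta_l|\ge|\sin k\theta_l|=|\sin2\phi|=2|\omega|/(1+\omega^2)$.

Write $T(\theta)=T(0)+T'(0)\sin\theta+\sin^2(\theta/2)\,T_1(\theta)$, where $T_1$ is a trigonometric polynomial of degree at most $k-1$. The sum of $T_1$ over $k$ equally spaced points is $k$ times its constant coefficient. So the integral of the last term does not depend on $\omega$, and \eqref{quadEq} follows.
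\end{proof}

Next we need measures on $\{0,1\}^d$ to which \eqref{quadEq} applies exactly. Let $d$ be even. From now on $s_j:=1$ for $j\le d/2$ and $s_j:=-1$ for $j>d/2$. Let $\Lambda_\pm$ be the uniform distribution on the unit vectors $\bm e_j$ with $s_j=\pm1$. For $\theta\in\R$ put
\[
p:=\sin^2\frac\theta2,\qquad\tau:=\frac{\sqrt d}2\sin\theta,\qquad\text{so that }\tau^2=dp(1-p).
\]
For $\xi\in\R$ let $B_{\theta,\xi}$ be the complex product measure on $\{0,1\}^d$ whose $j$th factor has total mass $1$ and gives mass $p+\ii\xi s_j\tau/d$ to the point $1$. For a real valued finite sum $b(w)=\sum_\xi\beta_\xi e^{\ii\xi w}$ with real frequencies $\xi$, define
\[
B_\theta[b]:=\sum_\xi\beta_\xi e^{-\xi^2/2}B_{\theta,\xi}.
\]
This is a real signed measure, linear in $b$. The measure $B_\theta[1]=B_{\theta,0}$ is the law of $d$ independent Bernoulli$(p)$ variables. Let $G$ be a standard normal variable.

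\begin{lemma}\label{family}
\textup{(a)} $B_\theta[b]$ has total mass $\E b(G)$. Its value on a set that depends on at most $k$ coordinates is a trigonometric polynomial in $\theta$ of degree at most $k$. Moreover,
\[
B_0[b]=\E b(G)\,\delta_{\bm0},\qquad\frac{\partial}{\partial\theta}B_\theta[b]\Big|_{\theta=0}=\frac{\sqrt d}4\,\E b'(G)\,(\Lambda_+-\Lambda_-).
\]
\textup{(b)} If $0\le b\le1$ and $|\tau|\ge1$, there is an exchangeable measure $D_\theta[b]\ge0$ of mass at most $K_b|\tau|^{-1/2}$, with $K_b$ depending only on $b$, such that
\[
0\le B_\theta[b]+D_\theta[b]\le B_\theta[1]+2D_\theta[b].
\]
\end{lemma}
\begin{proof}
(a) Each factor of $B_{\theta,\xi}$ has mass $1$ and has degree $1$ in $\theta$. At $\theta=0$ we have $B_{0,\xi}=\delta_{\bm0}$, and the derivative is
\[
\frac{\ii\xi}{2\sqrt d}\sum_js_j(\delta_{\bm e_j}-\delta_{\bm0})=\ii\xi\frac{\sqrt d}4(\Lambda_+-\Lambda_-).
\]
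It remains to use $\E e^{\ii\xi G}=e^{-\xi^2/2}$.

(b) In this part, densities and expectations refer to $B_\theta[1]$. Put
\[
z_j:=\frac{\xi(x_j-p)}\tau,\qquad M:=\prod_j(1+z_j^2)^{1/2},\qquad W:=\sum_j\frac{s_j(x_j-p)}\tau .
\]
The density of $B_{\theta,\xi}$ is $\prod_j(1+\ii s_jz_j)=M\exp\bigl(\ii\sum_js_j\arctan z_j\bigr)$. Since $|\arctan z-z|\le|z|^3$,
\begin{equation}\label{approx}
\Bigl|e^{-\xi^2/2}\prod_j(1+\ii s_jz_j)-e^{\ii\xi W}\Bigr|\le r_\xi:=\bigl|e^{-\xi^2/2}M-1\bigr|+\sum_j|z_j|^3 .
\end{equation}
The function $r_\xi$ does not involve the signs $s_j$, so it is symmetric in $\bm x$.

We have $\E\sum_jz_j^2=\xi^2$, $\E\sum_j|z_j|^3\le|\xi|^3/|\tau|$ and $\E M^2=(1+\xi^2/d)^d\le e^{\xi^2}$. Jensen's inequality and $\log(1+z^2)\ge z^2-|z|^3$ give $\E M\ge\exp\bigl(\xi^2/2-|\xi|^3/(2|\tau|)\bigr)$. Hence
\[
\E\bigl(e^{-\xi^2/2}M-1\bigr)^2\le2-2e^{-|\xi|^3/(2|\tau|)}\le|\xi|^3/|\tau|,
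\]
and so $\E r_\xi\le(|\xi|^{3/2}+|\xi|^3)|\tau|^{-1/2}$. Let $D_\theta[b]$ have the density $\sum_\xi|\beta_\xi|r_\xi$. By \eqref{approx}, the density of $B_\theta[b]$ differs from $b(W)\in[0,1]$ by at most this function. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In Lemma \ref{upper} we have $t=\kappa_kk/\sqrt{(1+\eta)d}\to0$. Since $\eta$ is arbitrary, the left inequality in \eqref{mainEq} follows.

For the right inequality let $d$ be even at first. Fix $\alpha>0$ and an odd integer $n\ge1$, neither depending on $d$. For $j=0,\dots,n$ put
\[
b_j(w):=\binom nj\Bigl(\frac{1+\sin\alpha w}2\Bigr)^j\Bigl(\frac{1-\sin\alpha w}2\Bigr)^{n-j},\qquad\omega_j:=\frac{n-2j}{\alpha n}\ne0 .
\]
The mean and variance of the binomial distribution give
\begin{equation}\label{bern}
\sum_jb_j=1,\qquad\sum_j\omega_jb_j(w)=-\frac{\sin\alpha w}\alpha,\qquad\sum_j\omega_j^2b_j(w)\le w^2+\frac1{\alpha^2n}.
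\end{equation}
By Lemma \ref{quad}, at all atoms of all $\nu_{\omega_j}$ the number $|\tau|$ is at least a fixed positive multiple of $\sqrt d/k$, which tends to infinity. For large $d$ we can thus define the nonnegative measure
\[
\mu:=\sum_{j=0}^n\int\bigl(B_\theta[b_j]+D_\theta[b_j]\bigr)\,d\nu_{\omega_j}(\theta).
\]
The terms $D_\theta[b_j]$ contribute mass $o(1)$. Hence the mass of $\mu$ is
\begin{equation}\label{mass}
\|\mu\|=\sum_j(1+\omega_j^2)\,\E b_j(G)+o(1)\le2+\frac1{\alpha^2n}+o(1).
\end{equation}
Let $S:=\{\bm x:\ x_j=0\text{ for all }j<d/2\}$. At all the atoms $dp\ge\tau^2\to\infty$, so $B_\theta[1](S)=(1-p)^{d/2-1}\to0$ uniformly. By Lemma \ref{family}(b), $\mu(S)=o(1)$.

Put $\gamma:=e^{-\alpha^2/2}\sqrt d/k$. By \eqref{bern} we have $\sum_j\omega_j\E b_j'(G)=-e^{-\alpha^2/2}$. Apply \eqref{quadEq} with $\omega=\omega_j$ to $\theta\mapsto B_\theta[b_j]$, use Lemma \ref{family}(a), and sum over $j$. This shows that $\mu$ has exactly the same $k$-dimensional margins as
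\[
\int B_\theta[1]\,d\nu_0+\sum_j\omega_j^2\,\E b_j(G)\,\delta_{\bm0}+\sum_j\int D_\theta[b_j]\,d\nu_{\omega_j}-\frac\gamma2(\Lambda_+-\Lambda_-).
\]
The first three terms are exchangeable. Adding $\gamma\Lambda_+$ turns the last one into $\frac\gamma2(\Lambda_++\Lambda_-)$, which is exchangeable as well. So a vector $\bm X$ with law
\[
\frac{\mu+\gamma\Lambda_+}{\|\mu\|+\gamma}
\]
is $k$-exchangeable. It satisfies
\begin{equation}\label{two}
\Prob(X_j=0\text{ for all }j>d/2)\ge1-\frac{\|\mu\|}\gamma,\qquad\Prob(\bm X\in S)\le\frac{\mu(S)}\gamma+\frac2d=o\Bigl(\frac1\gamma\Bigr).
\end{equation}
For odd $d$ we carry out the construction in dimension $d+1$ and delete the last component.

In either case let $\bm x$ consist of $\lfloor d/2\rfloor$ zeros followed by ones, and let $\sigma$ reverse the order. By \eqref{mass} and \eqref{two},
\[
\Prob(\bm X\le\bm x_\sigma)-\Prob(\bm X\le\bm x)\ge1-\Bigl(e^{\alpha^2/2}\Bigl(2+\frac1{\alpha^2n}\Bigr)+o(1)\Bigr)\frac k{\sqrt d}.
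\]
Lemma \ref{transform} turns $\bm X$ and $\bm x$ into a copula and a point of the required form. Choosing $\alpha$ small and then $n$ large brings the constant arbitrarily close to $2$.
\end{proof}

\section{Additional Results}\label{SecAdd}
We now consider all $k<d$. For $0\le x\le1$ let
\[
I(x):=\tfrac12(1+x)\log(1+x)+\tfrac12(1-x)\log(1-x),
\]
so that $x^2/2\le I(x)\le x^2\log2$. In this section all implied constants are absolute.

\begin{theorem}\label{large}
There is a constant $c>0$ such that for all $1\le k<d$,
\[
c\,\bigl(1+k^2/d\bigr)^{-3/2}e^{-dI(k/d)}\le\Delta(d,k)\le\sqrt2\,e^{-dI(k/d)} .
\]
\end{theorem}

Unlike Theorem \ref{main}, this can be reduced to the classical problem for two unrelated laws. Let $\chi$ be the indicator function of the point $0$, and put
\[
E(n,k):=\min_{\deg P\le k}\ \max_{j\in\{0,\dots,n\}}|\chi(j)-P(j)| .
\]
The next lemma builds the two laws into a single copula by marking one component.

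\begin{lemma}\label{mark}
For $1\le k\le d-2$ we have $\Delta(d,k)\ge\frac23E(d-1,k)$.
\end{lemma}
\begin{proof}
Let $n=d-1$. By linear programming duality there is a function $\psi$ on $\{0,\dots,n\}$ with $\sum_j|\psi(j)|=1$ and $\psi(0)=E(n,k)$ which is orthogonal to all polynomials of degree at most $k$. Let $\bm Y^+$ and $\bm Y^-$ be exchangeable vectors in $\{0,1\}^n$ whose numbers of ones have the laws $2\psi^+$ and $2\psi^-$. These laws share their first $k$ moments. Hence $\bm Y^+$ and $\bm Y^-$ have the same $k$-dimensional margins.

Choose $J$ uniformly in $\{1,\dots,d\}$, independently of $\bm Y^\pm$, and set $X_J:=\frac12$. Fill the other components of $\bm X$ with $\bm Y^+$ if $J\le\lfloor d/2\rfloor$ and with $\bm Y^-$ otherwise. Using $\bm Y^+$ in both cases would give an exchangeable vector with the same $k$-dimensional margins. So $\bm X$ is $k$-exchangeable.

Let $\bm x$ consist of $\lfloor d/2\rfloor$ entries $\frac12$ followed by zeros, and let $\sigma$ reverse the order. Then $\Prob(\bm X\le\bm x)=2E(n,k)\lfloor d/2\rfloor/d$ and $\Prob(\bm X\le\bm x_\sigma)=0$. Now apply Lemma \ref{transform}.
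\end{proof}

A lower bound for $E(n,k)$ with the right exponent, in the form of a binomial tail, is due to \citet[Corollary 2.2]{BMTW}. For completeness we derive the version we need from the discrete Chebyshev polynomials, which \citet{Wi} uses for related questions. They also give the upper bound in Theorem \ref{large}.

These are the orthogonal polynomials $t_0,\dots,t_n$ for the counting measure on $\{0,\dots,n\}$. By \citet[Section 2.8]{Sz} they can be normalized so that
\[
|t_j(0)|=\frac{n!}{(n-j)!},\qquad\|t_j\|_2^2=\frac{(n+j+1)!}{(2j+1)(n-j)!}.
\]
Put
\[
\rho(n,l):=\prod_{j=0}^l\frac{n-j}{n+j+1}\quad(0\le l\le n),\qquad\rho(n,-1):=1 .
\]
Then $t_j(0)^2/\|t_j\|_2^2=\rho(n,j-1)-\rho(n,j)$. So the orthogonal projection $\Gamma_{n,l}$ of $\chi$ onto the polynomials of degree at most $l$ satisfies
\begin{equation}\label{proj}
\Gamma_{n,l}(0)=\|\Gamma_{n,l}\|_2^2=1-\rho(n,l),\qquad\|\chi-\Gamma_{n,l}\|_2^2=\rho(n,l).
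\end{equation}

\begin{lemma}\label{err}
For $1\le k\le d-2$ we have $E(d-1,k)\gtrsim\sqrt{\rho(d,k)}\big/(1+k^2/d)$.
\end{lemma}
\begin{proof}
Let $n=d-1$ and $0\le l\le n-k$. By \eqref{proj}, every polynomial $Q$ of degree at most $k+l$ satisfies $\sum_{j=1}^nQ(j)^2\ge\rho(n,k+l)Q(0)^2$. Let $P$ attain $E(n,k)$. Since $E(n,k)\le\frac12$, we have $P(0)\ge\frac12$. Taking $Q=P\,\Gamma_{n,l}$ gives
\begin{equation}\label{product}
E(n,k)^2\ge\tfrac14\,\rho(n,k+l)\bigl(1-\rho(n,l)\bigr).
\end{equation}
Note also that $\rho(n,k)/\rho(d,k)=(d-k-1)(d+k+1)/d^2\ge(n-k)/d$.

If $k\ge n/4$ or $n<16$, take $l=0$. Then $E(n,k)^2\ge\rho(d,k)/(4d^2)$. This suffices, because $d\lesssim1+k^2/d$ in this case.

Otherwise take $l:=\lfloor n/(k+\sqrt n)\rfloor$, so that $l\le\sqrt n$ and $k+l\le n/2$. For $j\le n/2$,
\[
e^{-2(2j+1)/n}\le\frac{n-j}{n+j+1}\le e^{-(2j+1)/(2n)} .
\]
As $\sum_{j=k+1}^{k+l}(2j+1)=l(2k+l+2)\le2n$, we get $\rho(n,k+l)\ge e^{-4}\rho(n,k)\gtrsim\rho(d,k)$. Moreover,
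\[
1-\rho(n,l)\ge1-e^{-(l+1)^2/(2n)}\gtrsim\frac1{1+k^2/d}.
\]
Inserting both bounds into \eqref{product} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{large}]
The upper bound follows the polynomial method of \citet{LN}. Let $\bm U$ have the $k$-exchangeable copula $C$ as its distribution function, let $\bm v=\bm u_\sigma$, and put $N_{\bm u}:=\#\{j:U_j>u_j\}$. The variables $N_{\bm u}$ and $N_{\bm v}$ have the same first $k$ moments. With $f:=\chi-\Gamma_{d,k}$ we obtain from \eqref{proj}
\[
|C(\bm u)-C(\bm v)|=|\E f(N_{\bm u})-\E f(N_{\bm v})|\le\max f-\min f\le\sqrt2\,\|f\|_2=\sqrt{2\rho(d,k)} .
\]

For $k\le d-2$, Lemmas \ref{mark} and \ref{err} give $\Delta(d,k)\gtrsim\sqrt{\rho(d,k)}/(1+k^2/d)$. For $k=d-1$ the same bound follows from Example \ref{topEx}, because $\rho(d,d-1)=\binom{2d}d^{-1}\le(2d+1)4^{-d}$.

It remains to estimate $\rho(d,k)$. The function $\ell(x):=\log\frac{d+x}{d-x}$ is increasing, and
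\[
\int_0^k\ell(x)\,dx=2dI(k/d),\qquad-\log\rho(d,k)=\sum_{j=1}^k\ell(j)+\log\frac{d+k+1}d .
\]
Comparing the sum with the integral gives
\[
\frac{d-k}{2(d+k)}\,e^{-2dI(k/d)}\le\rho(d,k)\le e^{-2dI(k/d)} .
\]
Finally, $\frac{d+k}{d-k}$ is at most $3$ for $k\le d/2$ and at most $2d\le8k^2/d$ otherwise.
\end{proof}

The two theorems together describe the whole range of $k$.

\begin{corollary}
Uniformly for $2\le k<d$,
\[
-\log\Delta(d,k)\asymp\frac k{\sqrt d}+\frac{k^2}d .
\]
If in addition $k/\sqrt d\to\infty$, then $-\log\Delta(d,k)\sim dI(k/d)$.
\end{corollary}
\begin{proof}
The second claim is immediate from Theorem \ref{large}. By that theorem and \eqref{HS}, $0<\Delta(d,k)<1$. So it suffices to check the first claim along sequences with $d\to\infty$ and $k/\sqrt d\to\lambda\in[0,\infty]$. For $\lambda=0$ use Theorem \ref{main}, and for $\lambda=\infty$ use the second claim.

For $0<\lambda<\infty$, Theorem \ref{large} keeps $\Delta(d,k)$ away from $0$. Choose $k'\le k$ such that $k'/\sqrt d$ tends to a sufficiently small positive number. Then $\Delta(d,k)\le\Delta(d,k')$, and Lemma \ref{upper} with $\eta=\frac12$ keeps this away from $1$.
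\end{proof}

\appendix
\section{Examples}

\begin{example}\label{pairEx}
For $k=2$ and suitable $d$, a mixture of four simple laws already gives the constant of Theorem \ref{main}. Let $r\ge5$ be an integer, $m:=r(r-1)$ and $d:=4m$. Draw a pair $(A,B)$ with probabilities proportional to the weights
\[
\begin{array}{c|cccc}
(A,B)&(1,0)&(1,r)&(m+1,m)&(m,m)\\ \hline
\text{weight}&2r-3&2&1&\lambda
\end{array}
\qquad\text{where }\lambda:=1+\frac1m-\frac{2(2m-1)r}{m^2}\in[0,1].
\]
Let $\bm X\in\{0,1\}^d$ have $A$ ones in its first half and $B$ ones in its second half, placed uniformly at random. Substituting the weights shows that
\[
\E A=\E B,\qquad\frac{\E[A(A-1)]}{2m(2m-1)}=\frac{\E[B(B-1)]}{2m(2m-1)}=\frac{\E[AB]}{(2m)^2}.
\]
Hence $\bm X$ is $2$-exchangeable. Its first half never vanishes, whereas its second half vanishes with probability $(2r-3)/(2r+\lambda)$. As $2r-1=\sqrt{d+1}$, Lemma \ref{transform} gives
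\[
\Delta(d,2)\ge\frac{\sqrt{d+1}-2}{\sqrt{d+1}+2}
\]
for these dimensions.
\end{example}

\begin{example}\label{topEx}
Let $k=d-1$. Divide $[0,1]^2$ into nine equal squares, and let $a(x_1,x_2)$ take on the square with index $(i,j)$ the entry $(i,j)$ of the matrix
\[
\begin{pmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{pmatrix}.
\]
The function $1+a(x_1,x_2)\prod_{j=3}^d\operatorname{sign}(\frac12-x_j)$ is nonnegative, and integrating out any one variable leaves $1$. It is therefore the density of a $(d-1)$-exchangeable copula $C$. We have
\[
C\bigl(\tfrac13,\tfrac23,\tfrac12,\dots,\tfrac12\bigr)-C\bigl(\tfrac23,\tfrac13,\tfrac12,\dots,\tfrac12\bigr)=\tfrac29\cdot2^{-(d-2)},
\]
so $\Delta(d,d-1)\ge\frac89\,2^{-d}$.
\end{example}

\end{document}
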